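\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[all]{xy}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tA}{\mathtt{A}}
\newcommand{\tB}{\mathtt{B}}
\newcommand{\tO}{\mathtt{O}}
\newcommand{\tP}{\mathtt{P}}
\newcommand{\tQ}{\mathtt{Q}}
\newcommand{\EPDL}{\ensuremath{\mathtt{EPDL}}}
\newcommand{\EMC}{\ensuremath{\mathtt{EMC}}}
\newcommand{\PL}{\ensuremath{\mathtt{PL}}}
\newcommand{\PLs}{\ensuremath{\mathtt{PL}^-}}
\newcommand{\SEMC}{\ensuremath{\mathbb{SEMC}}}
\newcommand{\SFD}{\ensuremath{\mathbb{SEMC}_{\mathrm{fd}}}}
\newcommand{\STR}{\mathsf{Str}}
\newcommand{\CYC}{\mathsf{Cyc}}
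\newcommand{\Kd}{\hat K}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\rel}[1]{\xrightarrow{#1}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\ax}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\TEXP}{\textsc{2EXPtime}}

\title{Axiomatizing Contingent Planning in a Tame Fragment\\ of the Single-Agent Epistemic $\mu$-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the single-agent epistemic $\mu$-calculus over transition systems with initial uncertainty. Call a formula \emph{tame} if no least-fixpoint recursion in it passes through the knowledge operator; the dual operator is unrestricted. Tame formulas express the existence and non-existence of conformant, strong and strong cyclic plans. We prove that Kozen's axioms, together with S5, perfect recall and no miracles, refute every unsatisfiable tame formula, and that tame satisfiability is 2EXPTIME-complete. For epistemic PDL with operators for strong and strong cyclic plans, the system is also complete over finite models. Over finite deterministic models, epistemic PDL with the strong plan operator is decidable, and two further axiom schemes suffice to derive its validities.
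\end{abstract}

\section{Introduction}

\emph{Contingent planning} is the task of reaching a goal from an uncertain initial state when later actions may depend on earlier observations. Imagine a courier in an unlit cellar. The only door is either to her left (state $s_1$) or to her right (state $s_2$), and she may push only on the side where it is:
\[
\xymatrix@C+20pt{
s_1\ar@(ul,dl)[]_{\mathit{left}}\ar[r]^{\mathit{left}} & \mathit{Out} & s_2\ar@(ur,dr)[]^{\mathit{right}}\ar[l]_{\mathit{right}}}
\]
No fixed sequence of actions works in both cases, so there is no \emph{conformant} plan. However, she can find the correct side by listening for the street. If the door always opened, listening and then pushing would be a \emph{strong} plan. But the door may stick, as the loops indicate. The best she can do is to listen and then push until it opens. This plan is \emph{strong cyclic}: whatever happens, success remains possible.

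There are algorithms for finding such plans in a given domain (cf.\ \cite{CPRT03,BCRT06,CDHR07}). A logic lets us ask a further question: what follows from a \emph{partial} description of a domain, which may itself speak about knowledge and about the existence of plans? To answer it we need axioms and a decision procedure for validity.

Yu, Li and Wang \cite{YLW15} introduced the epistemic propositional dynamic logic \EPDL\ over \emph{uncertainty maps}, and expressed the existence of a conformant plan in it (see also \cite{LYW17}). They left open its axiomatization and whether it can express the existence of a conditional plan. As a long-term aim they proposed one logic for all the standard planning problems. Li later gave a tableau procedure \cite{Li15} and a completeness theorem \cite{Li19} for PDL with single-agent knowledge, perfect recall and no miracles. As we shall see, this language cannot express the existence of contingent plans. Their natural definitions are fixpoints whose recursion passes through epistemic operators.

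Complete systems for knowledge with perfect recall are also known for linear time \cite{HMV04} and branching time \cite{MW03}. In these logics, as in \EPDL, knowledge is applied only to closed formulas. For the epistemic $\mu$-calculus there are results on model checking with perfect recall \cite{BDE13}, and on expressivity and on satisfiability with bounded memory \cite{DMP14}. We know of no published completeness theorem that covers perfect recall together with arbitrary fixpoint alternation, or with recursion through epistemic operators.

In this paper we prove such a theorem for one agent and for the \emph{tame} formulas, those in which no least-fixpoint recursion passes through $K$. The contributions are the following.
\begin{itemize}
\item Kozen's system with S5, perfect recall and no miracles refutes every unsatisfiable tame formula (Theorem~\ref{thm.main}). Equivalently, it proves every valid formula whose negation is tame. Derivations may use the whole language.
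\item The theorem applies to the planning language \PL, which adds operators for strong and strong cyclic plans to \EPDL. For \PL\ it also holds over finite maps. Neither operator is definable in \EPDL\ (Proposition~\ref{prop.undef}), which answers the expressivity question of \cite{YLW15}.
\item Finite deterministic maps, the setting of classical planning, obey more laws. Two more axiom schemes derive all the validities of \EPDL\ with the strong plan operator over these maps, and this logic is decidable (Theorem~\ref{thm.fd}).
\item Satisfiability of tame formulas is \TEXP-complete, and the lower bound holds already for \EPDL\ (Theorem~\ref{thm.cx}).
\end{itemize}

The proof separates two levels: the states, and the uncertainty sets through which the agent moves. We show that the axioms derive a fixpoint formula \emph{about uncertainty sets} which guarantees that the required states can be supplied. Walukiewicz's completeness theorem \cite{Wal00} is then used on both levels. Labelling uncertainty sets by sets of types is standard (cf.\ \cite{HV89,HWZ00}). The passage between the levels uses the automata of Janin and Walukiewicz \cite{JW95} and the erasure of letters from \cite{DH00}. Tamura \cite{Tam26} has used a different reduction to Walukiewicz's theorem for the hybrid $\mu$-calculus and the universal modality. Our construction of finite deterministic maps adapts a counting argument from population control \cite{BDGGG19}.

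Section~\ref{sec.basic} presents the logic and states the main theorem, which is proved in Section~\ref{sec.comp}. Section~\ref{sec.fd} treats finite deterministic maps, Section~\ref{sec.cx} treats complexity, and Section~\ref{sec.conc} concludes.

\section{Basic framework}\label{sec.basic}

\subsection{Epistemic $\mu$-calculus over uncertainty maps}

Let $\tA$ be a finite set of actions and $\tP$ a countable set of letters.

\begin{definition}[Uncertainty map \cite{YLW15}]
An uncertainty map $\M$ is a Kripke model $\lr{S,\{\rel{a}\}_{a\in\tA},V}$, possibly infinite, with a non-empty set $\U\subseteq S$. It is \emph{deterministic} if each $\rel{a}$ is a partial function. For $\Gamma\subseteq S$, let $\Gamma|^a$ be the set of $a$-successors of members of $\Gamma$. The structure $\M^\bullet$ consists of the points $(s,\Gamma)$ with $s\in\Gamma\subseteq S$, valued as $s$, and the relations
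\[
(s,\Gamma)\rel{a}(s',\Gamma|^a)\ \text{ for } s\rel{a}s',\qquad\qquad (s,\Gamma)\sim(s',\Gamma).
\]
\end{definition}

\begin{definition}[Language \EMC]
Formulas are given by
\[
\phi::=\top\mid\bot\mid p\mid\neg p\mid X\mid\phi\wedge\phi\mid\phi\vee\phi\mid[a]\phi\mid\lr{a}\phi\mid K\phi\mid\Kd\phi\mid\mu X.\phi\mid\nu X.\phi .
\]
A \emph{sentence} has no free variables. Negation of sentences is defined by duality.
\end{definition}

A \emph{plain structure} is a Kripke model with relations $\rel{a}$ and one more arbitrary relation $\rel{K}$. On plain structures \EMC\ is the ordinary $\mu$-calculus, with $K$ and $\Kd$ as the box and diamond of $\rel{K}$. We put $\M,s\vDash\phi$, for $s\in\U$, if $\phi$ holds at $(s,\U)$ in $\M^\bullet$ with $\rel{K}$ read as $\sim$. Unless qualified by ``plainly'', validity and satisfiability refer to uncertainty maps.

Programs $\pi::=a\mid{?\psi}\mid\pi;\pi\mid\pi+\pi\mid\pi^*$, with sentences as tests, are the usual abbreviations. For example, $[\pi^*]\phi=\nu X.(\phi\wedge[\pi]X)$. The language \EPDL\ is built from letters by Boolean connectives, $K$ and $[\pi]$. We also write
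\[
\Box^*\phi=\nu X.\big(\phi\wedge KX\wedge\textstyle\bigwedge_{a\in\tA}[a]X\big).
\]

We assume that each variable of a sentence has a unique binder. The \emph{nodes} of a sentence are its distinct subformulas, and its \emph{size} is their number. Draw an edge from each node to its immediate subformulas, and from each variable to its binder. A \emph{loop} is a closed walk in this graph. Every loop has an outermost binder, and is called a $\mu$-loop or a $\nu$-loop accordingly. Nodes of the form $\lr{a}\psi$ or $\Kd\psi$ are \emph{diamonds}.

\begin{definition}[Tame sentences]
A sentence is \emph{tame} if no $\mu$-loop passes through a node $K\psi$. It is \emph{finitary} if, in addition, every $\mu$-loop through a node $[a]\psi$ also passes through a diamond.
\end{definition}

Tameness restricts neither $\Kd$ nor the alternation of fixpoints. If $K$ and $\Kd$ are applied only to sentences in $\phi$, then both $\phi$ and $\neg\phi$ are tame.

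We use the standard evaluation game \cite{EJ91}. Its positions are pairs $(s,\psi)$ of a state and a node. Eloise moves at disjunctions and diamonds, and Abelard at their duals. Eloise wins an infinite play if the nodes visited infinitely often form a $\nu$-loop. Let $\overline\psi$ be the sentence obtained from the node $\psi$ by repeatedly replacing free variables by their binders. Then Eloise wins from $(s,\psi)$ iff $\overline\psi$ holds at $s$, and one positional strategy wins from all such positions.

\subsection{Contingent planning via tame formulas}

Let $\tB$ be a finite set of choices of the agent and $\tO$ a finite set of observations. Take $\tA=\{b_o\mid b\in\tB,o\in\tO\}$, where $s\rel{b_o}s'$ means that doing $b$ at $s$ may lead to $s'$ with observation $o$. In modalities, $b$ stands for $\sum_o b_o$. We call $b$ \emph{executable} in $\Gamma$ if each state of $\Gamma$ has a $b$-successor. Its \emph{outcomes} are the non-empty sets $\Gamma|^{b_o}$. Given a goal $\phi$, a \emph{goal set} is an uncertainty set at which $K\phi$ holds.

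\begin{definition}[Contingent plans]
A \emph{strong plan} is a finite tree of uncertainty sets with root $\U$, whose leaves are goal sets, and in which the children of each inner node are the outcomes of one executable $b$.

A \emph{strong cyclic plan} is a family $F\ni\U$ of uncertainty sets, with a set $f(\Gamma)\subseteq\tB$ of executable choices for each $\Gamma\in F$, subject to two conditions. All outcomes of these choices are in $F$, and from every $(s,\Gamma)$ with $\Gamma\in F$ some path of $\M^\bullet$ that obeys $f$ reaches a goal set.
\end{definition}

With a single observation, strong plans are conformant plans. The usual fixpoint algorithms (cf.\ \cite{CPRT03,CDHR07}) suggest the formulas
\begin{align*}
\STR(\phi)&=\mu X.\Big(K\phi\vee\bigvee_{b}\Big(K\lr{b}\top\wedge\bigwedge_o\big(K[b_o]\bot\vee\Kd\lr{b_o}X\big)\Big)\Big),\\
\CYC(\phi)&=\nu Y.K\,\mu X.\Big(K\phi\vee\bigvee_{b}\big(K\lr{b}\top\wedge K[b]Y\wedge\lr{b}X\big)\Big).
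\end{align*}
Let \PL\ be \EPDL\ with the further connectives $\STR$ and $\CYC$, which may be nested, negated and used in tests. Let \PLs\ be its fragment without $\CYC$.

\begin{proposition}\label{prop.plan}
$\STR(\phi)$ holds iff there is a strong plan for $\phi$, and $\CYC(\phi)$ holds iff there is a strong cyclic plan for $\phi$. Every formula of \PL\ is finitary.
\end{proposition}
\begin{proof}
The approximants of $\STR(\phi)$ are unions of $\sim$-classes, so we may view them as families of uncertainty sets. For such an $X$, the conjunction over $o$ says that all outcomes of $b$ are in $X$. This is the inductive definition of a strong plan.

The value of $\CYC(\phi)$ is also such a family. The family of a strong cyclic plan is a post-fixpoint of its body. Conversely, a family that is a post-fixpoint and contains $\U$ becomes a plan if $f(\Gamma)$ consists of all executable $b$ whose outcomes stay in the family.

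Arguments and tests are sentences, so each loop lies within a single connective. The connectives $[\pi]$ and $\neg\STR$ have no $\mu$-loops. The $\mu$-loops of $\lr\pi$, $\STR$ and $\CYC$ contain neither $K$ nor $[a]$. In $\neg\CYC$ no loop contains $K$, and each $\mu$-loop passes through the initial $\mu Y.\Kd$.
\end{proof}

The following is a short consequence of a known result on tree languages.

\begin{proposition}\label{prop.undef}
If $|\tB|,|\tO|\geq2$, neither $\STR(p)$ nor $\CYC(p)$ is equivalent to an \EPDL\ formula, even over finite maps.
\end{proposition}
\begin{proof}
View a Boolean expression over $\vee,\wedge,0,1$ as a tree-shaped map with $\U=\{\text{root}\}$. The children of a $\vee$-node are reached by $b_o$ and $b'_o$, and those of a $\wedge$-node by $b_o$ and $b_{o'}$. The letter $p$ marks the leaves $1$. By induction on height, both formulas hold iff the expression is true.

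All reachable uncertainty sets are singletons, so $K$ can be deleted and \EPDL\ reduces to PDL. On trees, PDL translates into chain logic, that is, monadic second-order logic with set quantifiers restricted to chains: one quantifies over a downward path and a run of a finite automaton on it. But the true Boolean expressions are not definable in chain logic (\cite[Lemma 2.5.12]{Boj04}; see \cite[Example 2.5]{BM17}).
\end{proof}

\subsection{Axiomatization}

The system \SEMC\ adds Kozen's fixpoint principles \cite{Koz83} to the program-free system of \cite{YLW15}. Here $\Box$ ranges over $K$ and the $[a]$, and instances are sentences.
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
\multicolumn{4}{c}{System \SEMC}\\[2pt]
\multicolumn{2}{l}{\textbf{Axioms}}&\multicolumn{2}{l}{\textbf{Rules}}\\
\ax{TAUT}& propositional tautologies&\ax{MP}&$\phi,\ \phi\to\psi\ /\ \psi$\\
\ax{DIST}&$\Box(\phi\to\psi)\to(\Box\phi\to\Box\psi)$&\ax{NEC}&$\phi\ /\ \Box\phi$\\
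\ax{T}, \ax{4}, \ax{5}& the S5 axioms for $K$&\ax{IND}&$\phi(\psi)\to\psi\ /\ \mu X.\phi(X)\to\psi$\\
\ax{PR}&$K[a]\phi\to[a]K\phi$\\
\ax{NM}&$\lr{a}K\phi\to K[a]\phi$\\
\ax{FIX}&$\phi(\mu X.\phi(X))\to\mu X.\phi(X)$
\end{tabular}
\end{center}
The system is sound. Perfect recall (\ax{PR}) holds because each member of $\Gamma|^a$ has a predecessor in $\Gamma$. No miracles (\ax{NM}) holds because all $a$-successors of one $\sim$-class lie in one $\sim$-class.

By Walukiewicz's theorem \cite{Wal00}, \emph{every plainly valid sentence is provable}, even without \ax{T}, \ax{4}, \ax{5}, \ax{PR} and \ax{NM}. We use this freely. Note also that $\vdash\phi$ implies $\vdash\Box^*\phi$.

\begin{theorem}[Main theorem]\label{thm.main}
Every \SEMC-consistent tame sentence is satisfiable in an uncertainty map. If the sentence is finitary, the map can be chosen finite.
\end{theorem}

\begin{corollary}
If $\neg\phi$ is tame, then $\phi$ is valid iff it is provable in \SEMC. For $\phi\in\PL$, both are equivalent to validity over finite maps.
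\end{corollary}

\begin{example}\label{ex.inf}
The tame sentence $K\mu X.[a]X\wedge K[a^*]\Kd\lr{a}\top$ says that every run ends, although the agent always considers one more step possible. It holds on $\mathbb N$ with $n+1\rel{a}n$ and $\U=\mathbb N$. It has no finite model, so tameness alone does not give finite maps.
\end{example}

\section{Completeness for tame formulas}\label{sec.comp}

\subsection{Reasoning about uncertainty sets}

In this subsection, provability may be taken in \SEMC\ or in any extension of it by axiom schemes. A sentence $\chi$ is \emph{subjective} if $\vdash\chi\lra K\chi$. Sentences beginning with $K$ or $\Kd$ are subjective, and so are Boolean combinations of subjective sentences. For subjective $\chi$, axiom \ax{NM} and S5 give
\begin{equation}\label{eq.det}
\vdash\Kd\lr{a}\chi\lra(\Kd\lr{a}\top\wedge K[a]\chi).
\end{equation}

\begin{definition}[Cells]
Let $\tQ$ be a finite set of fresh letters, and assign a subjective sentence $q^\sharp$ to each $q\in\tQ$. A \emph{cell formula} is a formula all of whose letters are in $\tQ$. A \emph{cell structure} is a finite plain structure over $\tQ$ in which $\rel{K}$ is the identity and each $\rel{a}$ is a partial function $c\mapsto c\cdot a$.

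For any formula $\gamma$, obtain $\gamma^\flat$ by replacing each $q\in\tQ$ by $q^\sharp$. For a cell formula $\gamma$, obtain $\gamma^\sharp$ by first replacing $[a]$ by $K[a]$ and $\lr{a}$ by $\Kd\lr{a}$, and then each $q$ by $q^\sharp$.
\end{definition}

Cells stand for uncertainty sets, and $\gamma^\sharp$ says that the current uncertainty set satisfies $\gamma$.

\begin{lemma}[Lifting]\label{lem.lift}
Let $\gamma$ be a cell sentence.
\begin{enumerate}
\item[(i)] $\gamma^\sharp$ is subjective.
\item[(ii)] If $\gamma$ contains no $[a]$, then $\vdash\gamma^\flat\to\gamma^\sharp$.
\item[(iii)] If $\gamma^\sharp$ is consistent, then $\gamma$ is satisfiable in a cell structure.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We use induction on cell formulas, substituting subjective sentences for the free variables. Only fixpoints need an argument. Let $\theta=\mu X.f(X)$, where $f$ preserves subjectivity. By \ax{T} and monotonicity, $\vdash f(K\theta)\to\theta$. Since $f(K\theta)$ is subjective, $\vdash f(K\theta)\to K\theta$. Hence $\vdash\theta\to K\theta$ by \ax{IND}. The case of $\nu$ is dual.

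(ii) This follows by monotonicity from $\vdash\lr{a}\psi\to\Kd\lr{a}\psi$.

(iii) Obtain $\delta$ from $\gamma$ by deleting $K$ and $\Kd$, and replacing each $\lr{a}\psi$ by $\lr{a}\top\wedge[a]\psi$. An induction as in (i), using \eqref{eq.det}, gives $\vdash\gamma^\sharp\lra\delta^\sharp$. In the fixpoint case the two operators agree on subjective sentences and both fixpoints are subjective. Thus each is provably a fixpoint of the other operator, and \ax{IND} or its dual applies.

So $\delta^\sharp$ is consistent, and hence plainly satisfiable. Since $K[a]$ is the box of a composite relation, $\delta$ has a Kripke model. It therefore has a finite one \cite{SE89}. For each $a$, keep just one $a$-successor at every state that has any. This preserves $\delta$, whose only diamonds are of the form $\lr{a}\top$. The result is a cell structure, and on cell structures $\delta$ and $\gamma$ are equivalent.
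\end{proof}

The next lemma turns a requirement on states into a requirement on cells. A \emph{projection} from a plain structure to a cell structure is a function that preserves all edges and the truth values of the letters in $\tQ$.

\begin{lemma}[Projection]\label{lem.proj}
From a sentence $\alpha$ over $\tP\cup\tQ$ one can compute a cell sentence $\alpha^\exists$, containing neither $[a]$ nor $K$, with the following properties.
\begin{enumerate}
\item[(i)] $\alpha\to\alpha^\exists$ is plainly valid.
\item[(ii)] If $\alpha^\exists$ holds at a cell $c$ of $\C$, then there are a finite plain structure $\N$, a state $n$ satisfying $\alpha$, and a projection $h:\N\to\C$ with $h(n)=c$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \cite{JW95}, $\alpha$ is effectively equivalent, on plain structures, to a \emph{disjunctive} parity automaton. Each state $z$ of this automaton has a priority and a finite set of transitions $(v,(Z_m)_{m\in\tA\cup\{K\}})$. Here $v$ is a valuation of $\tQ$ and of the other letters of $\alpha$, and the $Z_m$ are sets of states. At position $(n,z)$, Eloise chooses a transition whose $v$ is the valuation of $n$. For each $m$ she also chooses a relation between the $m$-successors of $n$ and $Z_m$ that is total on both sides. Abelard continues from a related pair.

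Consider the alternating automaton with the same states and priorities whose condition at $z$ is
\[
\bigvee_{(v,(Z_m)_m)}\Big(v{\restriction}\tQ\ \wedge\ \bigwedge_m\bigwedge_{z'\in Z_m}\lr{m}z'\Big).
\]
The disjunction ranges over the transitions of $z$, the valuation is read as a conjunction of literals, and $\lr{K}$ means $\Kd$. Let $\alpha^\exists$ be its standard translation into the $\mu$-calculus, which introduces no further modalities. A winning strategy for the first automaton yields one for the second, and this gives (i).

For (ii), fix a positional winning strategy for the second automaton on $\C$. The states of $\N$ are the winning positions $(c,z)$, and $h(c,z)=c$. Give $(c,z)$ the valuation $v$ of the chosen transition. For each $z'\in Z_m$, give it an $m$-edge to the chosen position $(c',z')$. The disjunctive automaton accepts $\N$ at $(c,z)$ from $z$: Eloise uses the same transition and relates $(c',z')$ to $z'$.
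\end{proof}

\subsection{The cell formula of a sentence}

Fix a tame sentence $\phi$. For a set $t$ of its nodes, let
\[
\widehat t=\bigwedge_{\psi\in t}\overline\psi\wedge\bigwedge_{\psi\notin t}\neg\overline\psi .
\]
We call $t$ a \emph{type} if $\widehat t$ is plainly satisfiable. Then $\vdash\bigvee_t\widehat t$, where $t$ ranges over types. Write $t\Rightarrow_a u$ if $\psi\in u$ for all $[a]\psi\in t$. Let $\tQ$ contain a letter $\ell_t$ for each type and a letter $k_\psi$ for each node $K\psi$, with
\[
\ell_t^\sharp=\Kd\,\widehat t,\qquad\qquad k_\psi^\sharp=K\overline\psi .
\]

The \emph{cut game} is the evaluation game with one change: at $(s,K\psi)$ the play stops, and Eloise wins iff $k_\psi$ holds at $s$. Let $\psi^\circ$ be the sentence saying that she wins the cut game from the node $\psi$. It is formed like $\overline\psi$, except that outermost subformulas $K\chi$ are replaced by $k_\chi$ at each stage. Thus $\psi^\circ$ may contain $\Kd$, but not $K$. Stopping a parity game at some positions and awarding them to their actual winner changes no winner. Therefore
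\begin{equation}\label{eq.cut}
\vdash\overline\psi\lra(\psi^\circ)^\flat .
\end{equation}
Put $t^\circ=\bigwedge_{\psi\in t}\psi^\circ$ and $\alpha_t=t^\circ\wedge\Box^*\bigvee_u(\ell_u\wedge u^\circ)$. Let $\Phi=\bigvee_{t\ni\phi}\ell_t\wedge\Box^*\Theta$, where $\Theta$ is the conjunction of all the following cell sentences:
\begin{itemize}
\item[(C1)] $\ell_t\to\alpha_t^\exists$;
\item[(C2)] $k_\psi\to\neg\ell_t$, for $\psi\notin t$;
\item[(C3)] $\lr{a}\ell_u\to\bigvee\{\ell_t\mid t\Rightarrow_a u\}$.
\end{itemize}
Informally, (C1) supplies a future for each possible type, and (C3) supplies one step of its past.

\begin{lemma}\label{lem.derive}
$\vdash\phi\to\Phi^\sharp$.
\end{lemma}
\begin{proof}
By \ax{T}, $\vdash\phi\to\bigvee_{t\ni\phi}\Kd\,\widehat t$. It remains to derive $\Theta^\sharp$.

For (C1), \ax{T} and \eqref{eq.cut} give $\vdash\widehat u\to(\ell_u\wedge u^\circ)^\flat$ for each type $u$. Hence $\vdash\widehat t\to\alpha_t^\flat$. By Lemmas \ref{lem.proj}(i) and \ref{lem.lift}(ii), $\vdash\widehat t\to(\alpha_t^\exists)^\sharp$. The consequent is subjective, so it follows already from $\Kd\,\widehat t$.

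For (C2), $\psi\notin t$ gives $\vdash\widehat t\to\neg\overline\psi$, and so $\vdash K\overline\psi\to\neg\Kd\,\widehat t$.

For (C3), the dual of \ax{PR} and \ax{4} give $\vdash\Kd\lr{a}\Kd\widehat u\to\Kd\lr{a}\widehat u$. The consequent implies $\bigvee_t\Kd(\widehat t\wedge\lr{a}\widehat u)$. Finally, $\widehat t\wedge\lr{a}\widehat u$ is refutable unless $t\Rightarrow_a u$.
\end{proof}

\subsection{From cells to an uncertainty map}

\begin{lemma}\label{lem.model}
If $\Phi$ is satisfiable in a cell structure, then $\phi$ is satisfiable in an uncertainty map. The map can be chosen finite if $\phi$ is finitary.
\end{lemma}
\begin{proof}
Let $\Phi$ hold at $c_0$ in $\C$, and discard the cells not reachable from $c_0$. Whenever $\ell_t$ holds at $c$, (C1) and Lemma~\ref{lem.proj} give a finite plain structure with a state $n_{c,t}$ that satisfies $\alpha_t$ and projects to $c$. We may assume that this structure is generated by $n_{c,t}$. Let $\N$ be the disjoint union of these structures, with projection $h:\N\to\C$. By the second conjunct of $\alpha_t$, each state $x$ has a type $\tau(x)$ such that $\ell_{\tau(x)}$ holds at $h(x)$ and $\tau(x)^\circ$ holds at $x$.

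We want the fibres of $h$ to be the uncertainty sets. The obstacle is that a state over $c\cdot a$ need not have a predecessor over $c$. Adding edges inside $\N$ could falsify least fixpoints, so we add new predecessors instead.

For each $n_{c,t}$ and each $i\in\mathbb N$, add a \emph{new state} $x=(c,t,i)$ of index $i$, with $h(x)=c$ and $\tau(x)=t$. It receives the valuation and all the outgoing edges of $n_{c,t}$. It also receives an \emph{extra} $a$-edge to every $y$ such that
\begin{itemize}
\item $h(y)=c\cdot a$ and $t\Rightarrow_a\tau(y)$, and
\item $y$ is in $\N$ or is a new state of smaller index.
\end{itemize}
Call the result $\N^+$. Then $h$ is still a projection, and no edge leaves $\N$.

\begin{claim}\label{cl.cut}
Every state $x$ of $\N^+$ satisfies $\tau(x)^\circ$.
\end{claim}
This is clear for $x$ in $\N$. For each type $t$, fix a plain model of $\widehat t$ and a positional winning strategy in it. We describe how Eloise plays the cut game from $(x,\psi)$, where $x=(c,t,i)$ and $\psi\in t$.

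She resolves disjunctions as she does at the fixed state satisfying $\widehat t$. While the play remains at $x$, the current node then remains in $t$, and she wins if no modal node is ever reached. At a letter, a node $K\chi$ or a diamond, she continues as she would from $n_{c,t}$. This wins because $n_{c,t}$ satisfies $t^\circ$. At a node $[a]\chi$, the same applies if Abelard takes an edge copied from $n_{c,t}$. If he takes an extra edge to $y$, then $\chi\in\tau(y)$, and she starts again from $(y,\chi)$. Indices decrease, so he can do this only finitely often. This proves the claim.

\begin{claim}\label{cl.fibre}
$h^{-1}(c)|^a=h^{-1}(c\cdot a)$, where the right-hand side is empty if $c\cdot a$ is undefined.
\end{claim}
The inclusion from left to right holds since $h$ preserves edges. Conversely, let $h(y)=c\cdot a$. By (C3) there is a type $t\Rightarrow_a\tau(y)$ such that $\ell_t$ holds at $c$. Then $(c,t,i)\rel{a}y$ for large $i$. This proves the claim.

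\medskip
Let $\M$ be $\N^+$ without $\rel{K}$, with $\U=h^{-1}(c_0)$. Let $\N^\sim$ be $\N^+$ with $x\rel{K}y$ redefined as $h(x)=h(y)$. By Claim~\ref{cl.fibre}, the function $x\mapsto(x,h^{-1}(h(x)))$ is an isomorphism from $\N^\sim$ onto a generated substructure of $\M^\bullet$. The original $K$-edges stay inside fibres, so the redefinition only adds edges. Since the sentences $\psi^\circ$ contain no $K$, Claim~\ref{cl.cut} remains true in $\N^\sim$.

We show that Eloise wins the full game on $\N^\sim$ from $(x,\psi)$ whenever $\psi\in\tau(x)$. She follows a winning strategy for the cut game. If a position $(y,K\chi)$ is reached, then $k_\chi$ holds at $h(y)$. Abelard chooses some $y'$ in the same fibre, and $\chi\in\tau(y')$ by (C2). She then restarts from $(y',\chi)$. She wins if there are finitely many restarts. Otherwise the nodes visited infinitely often form a loop through a $K$-node. By tameness this is a $\nu$-loop, and she wins again.

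Some type $t\ni\phi$ has $\ell_t$ true at $c_0$. Hence $\M,(c_0,t,0)\vDash\phi$.

Now let $\phi$ be finitary. Use a single new state $(c,t)$ for each $n_{c,t}$, and drop the condition on indices. The map is then finite. The only new case is a play in Claim~\ref{cl.cut} that takes infinitely many extra edges. Such a play never enters $\N$, so it never visits a diamond. Its recurring nodes form a loop through some $[a]\chi$ that contains no diamond. This is a $\nu$-loop, so Eloise wins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
If $\phi$ is consistent, so is $\Phi^\sharp$ by Lemma~\ref{lem.derive}. Apply Lemma~\ref{lem.lift}(iii) and then Lemma~\ref{lem.model}.
\end{proof}

The proof also covers perfect recall alone. A \emph{perfect recall structure} is a plain structure in which $\rel{K}$ is an equivalence $\sim$, and $x\rel{a}y\sim y'$ implies $x\sim x'\rel{a}y'$ for some $x'$.

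\begin{corollary}
A tame sentence is satisfiable in a perfect recall structure iff it is consistent in \SEMC\ without \ax{NM}.
\end{corollary}
\begin{proof}
Soundness is clear. We used \ax{NM} only to make cell structures deterministic. Omit the rewriting of $\lr{a}$ and the pruning in Lemma~\ref{lem.lift}(iii), and read $h(y)=c\cdot a$ as $c\rel{a}h(y)$ in Lemma~\ref{lem.model}. Then $\N^\sim$ satisfies $\phi$ as before. It has perfect recall by the second half of the proof of Claim~\ref{cl.fibre}.
\end{proof}

\section{An extension of the system for finite deterministic maps}\label{sec.fd}

\subsection{An axiom of finiteness}

\begin{example}
The formula $K[a^*](\Kd[a]\bot\wedge\Kd\lr{a}\top)$ holds in the deterministic map of Example~\ref{ex.inf}. It also holds in the finite map with $s\rel{a}s$, $s\rel{a}s'$ and $\U=\{s,s'\}$. It has no model that is both finite and deterministic, since the uncertainty set would shrink at every step.
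\end{example}

Call a program \emph{knowledge-based} if its tests are Boolean combinations of sentences beginning with $K$ or $\Kd$. The system \SFD\ adds two schemes to \SEMC, where $\rho$ ranges over knowledge-based programs:
\begin{align*}
\ax{DET}&\quad\lr{a}\psi\to[a]\psi,\\
\ax{FIN}&\quad\mu X.\Big(\big(K(\lr\rho\psi\to\psi)\wedge\neg K(\psi\to\lr\rho\psi)\big)\to K[\rho]X\Big).
\end{align*}
The second says that the possibilities satisfying $\psi$ cannot keep becoming fewer.

\begin{proposition}
\SFD\ is sound for finite deterministic maps.
\end{proposition}
\begin{proof}
Only \ax{FIN} needs checking. Let its antecedent hold at $\Gamma$, and let a computation sequence of $\rho$ lead from $(s,\Gamma)$ to $(s',\Gamma')$. Tests depend only on uncertainty sets, so \emph{every} point $(r',\Gamma')$ is reached from some $(r,\Gamma)$ by this same sequence. By determinism, distinct $r'$ require distinct $r$. So $\Gamma'$ has at most as many $\psi$-points as $\Gamma$ has $\lr\rho\psi$-points. By the antecedent, this is less than the number of $\psi$-points of $\Gamma$. The axiom follows by induction on that number.
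\end{proof}

\begin{theorem}\label{thm.fd}
A formula of \PLs\ is valid over finite deterministic maps iff it is provable in \SFD. The set of these formulas is decidable.
\end{theorem}

We first extend the lifting lemma to \emph{cell programs}, those whose tests are Boolean combinations of letters in $\tQ$.

\begin{lemma}\label{lem.prog}
For a cell program $\rho$ and a subjective $\chi$, substituting $\chi$ for $X$ in $([\rho]X)^\sharp$ gives a sentence provably equivalent to $K[\rho^\flat]\chi$.
\end{lemma}
\begin{proof}
We write $\rho$ for $\rho^\flat$. First, $\vdash K[\rho]\psi\to[\rho]K\psi$ for all $\psi$, by induction on $\rho$. Actions use \ax{PR}, tests use subjectivity, and sums and compositions are immediate. For $\rho^*$, the induction hypothesis shows that $K[\rho^*]\psi$ is an invariant of $\rho$, and it implies $K\psi$. Consequently $\vdash K[\rho]K\psi\lra K[\rho]\psi$.

The lemma now follows by a second induction on $\rho$, which uses this equivalence for composition. For iteration, let $\theta$ be the translated greatest fixpoint. It is subjective and implies $\chi\wedge[\rho]\theta$, so it implies $K[\rho^*]\chi$. Conversely, $K[\rho^*]\chi$ implies $\chi\wedge K[\rho]K[\rho^*]\chi$. It is therefore a post-fixpoint, and implies $\theta$.
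\end{proof}

\subsection{The cell formula}

Fix $\phi\in\PLs$. Let $\Cl$ be the least set that contains $\phi$ and all $\lr{b}\top$, is closed under negation and the Fischer--Ladner rules \cite{HKT00}, and contains $\psi$ whenever it contains $K\psi$ or $\STR(\psi)$. \emph{Types} are now the sets $t\subseteq\Cl$ whose complete description $\widehat t$ is plainly satisfiable. A pair $(t,u)$ is an \emph{$a$-step} if, for all $\lr{a}\psi\in\Cl$, we have $\lr{a}\psi\in t$ iff $\psi\in u$.

We take a letter $\ell_t$ for each type and a letter $e_{tau}$ for each $a$-step, with $\ell_t^\sharp=\Kd\,\widehat t$ and $e_{tau}^\sharp=\Kd(\widehat t\wedge\lr{a}\widehat u)$. For other pairs, $e_{tau}$ stands for $\bot$. By \ax{T} and \ax{DET},
\begin{equation}\label{eq.edge}
\vdash\widehat t\wedge\lr{a}\widehat u\to e_{tau}^\sharp\qquad\text{for all }t,a,u.
\end{equation}
Hence any sentence is provable that is valid on those plain structures in which the sentences \eqref{eq.edge} hold everywhere.

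A path of steps $t_0a_1t_1\dots a_nt_n$ \emph{fulfils} $\lr\pi\psi$ if $\psi\in t_n$ and some computation sequence of $\pi$ has the actions $a_1\dots a_n$, with each test belonging to the type at which it is performed. The usual induction on $\pi$ shows that a formula of $\Cl$ fulfilled by a path from $t$ belongs to $t$. For $\eta=\lr\pi\psi$, the fulfilling paths from $t$ form a regular set. So there is a cell program $\rho_{t,\eta}$ whose computation sequences are
\[
{?e_{t_0a_1t_1}};a_1;\dots;{?e_{t_{n-1}a_nt_n}};a_n
\]
for exactly these paths.

For sets $D,D'$ of types, put
\begin{align*}
\mathit{closed}(D,a,D')&=\bigwedge\{\neg e_{tau}\mid t\notin D,\ u\in D'\},\\
\mathit{leak}(D,a,D')&=\mathit{closed}(D,a,D')\wedge\bigvee\{e_{tau}\mid t\in D,\ u\notin D'\}.
\end{align*}
Let $\beta_{D',D}$ be a cell program for the regular set of all sequences
\[
{?\mathit{closed}(D_0,a_1,D_1)};a_1;\dots;{?\mathit{closed}(D_{n-1},a_n,D_n)};a_n
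\]
with $n\geq0$, $D_0=D'$ and $D_n=D$. Let $\rho_{D,a,D'}={?\mathit{leak}(D,a,D')};a;\beta_{D',D}$.

Finally, for $\psi\in\Cl$ put $\kappa_\psi=\bigwedge_{u\not\ni\psi}\neg\ell_u$, so that $\vdash\kappa_\psi^\sharp\lra K\psi$. Define cell versions of the subjective formulas in $\Cl$ by
\[
(K\psi)^c=\kappa_\psi,\qquad
\STR(\psi)^c=\mu X.\Big(\kappa_\psi\vee\bigvee_b\Big(\kappa_{\lr{b}\top}\wedge\bigwedge_o\big([b_o]\bot\vee\lr{b_o}X\big)\Big)\Big).
\]
For both kinds of formula $\chi$ we have $\vdash(\chi^c)^\sharp\lra\chi$. Let $\Psi=\bigvee_{t\ni\phi}\ell_t\wedge\Box^*\Theta$, where $\Theta$ is now the conjunction of:
\begin{itemize}
\item[(D1)] $\bigvee_t\ell_t$, \quad $e_{tau}\to\ell_t\wedge\lr{a}\ell_u$, \quad and \quad $\lr{a}\ell_u\to\bigvee_te_{tau}$;
\item[(D2)] $\ell_t\to\chi^c$ if $\chi\in t$, and $\ell_t\to\neg\chi^c$ otherwise, for $\chi\in\Cl$ of the form $K\psi$ or $\STR(\psi)$;
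\item[(D3)] $\ell_t\to\lr{\rho_{t,\eta}}\top$, for $\eta=\lr\pi\psi\in t$;
\item[(D4)] $\mu X.[\rho_{D,a,D'}]X$.
\end{itemize}

\begin{lemma}\label{lem.derivefd}
\SFD\ proves $\phi\to\Psi^\sharp$.
\end{lemma}
\begin{proof}
The first conjunct and (D1) follow from \ax{T}, \ax{PR} and \eqref{eq.edge}, as in Lemma~\ref{lem.derive}. For (D2), $\chi$ is subjective, so $\Kd\,\widehat t$ decides it in the same way as $\widehat t$.

For (D3), \eqref{eq.edge} gives $\vdash\widehat t\to\lr{\rho_{t,\eta}^\flat}\top$: follow a path that witnesses $\eta$. Now apply $\Kd$ and the dual of Lemma~\ref{lem.prog}.

For (D4), write $\widehat D=\bigvee_{t\in D}\widehat t$, $\rho=\rho_{D,a,D'}^\flat$ and $\lambda=\mathit{leak}(D,a,D')^\flat$. Reading a path backwards and using \eqref{eq.edge}, we obtain
\[
\vdash\lr{\beta_{D',D}^\flat}\widehat D\to\widehat{D'}\qquad\text{and}\qquad\vdash\lr\rho\widehat D\to\widehat D .
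\]
By \ax{DET}, $\lambda$ implies $\Kd(\widehat D\wedge[a]\neg\widehat{D'})$, and hence $\Kd(\widehat D\wedge\neg\lr\rho\widehat D)$. Thus $\lambda$ implies the antecedent $\xi$ of \ax{FIN} for $\rho$ and $\widehat D$. Since $\lambda$ is subjective, $\neg\lambda$ implies $K[\rho]\bot$.

Let $\theta$ be the translation of (D4). We have shown that $\xi\to K[\rho]\theta$ implies $K[\rho]\theta$. The latter implies $\theta$ by Lemma~\ref{lem.prog} and \ax{FIX}. So \ax{FIN} implies $\theta$ by \ax{IND}.
\end{proof}

\subsection{From cells to a finite deterministic map}

\begin{lemma}\label{lem.modelfd}
If $\Psi$ is satisfiable in a cell structure, then $\phi$ is satisfiable in a finite deterministic map.
\end{lemma}
\begin{proof}
Let $\Psi$ hold at $c_0$ in $\C$, with all cells reachable from $c_0$. Form a graph $G$ whose vertices are the pairs $(c,t)$ with $\ell_t$ true at $c$. It has an $a$-edge from $(c,t)$ to $(c\cdot a,u)$ when $e_{tau}$ holds at $c$. We shall cover $G$ by finitely many tokens, each of which moves deterministically.

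Let $d$ be the number of types and $L=|\C|\cdot2^d$. Put $d(2d)^L$ tokens on each vertex over $c_0$. In an \emph{even $a$-move}, the tokens on vertices without $a$-edges are removed. Every other vertex sends all its tokens along $a$-edges, and if it holds $r$ tokens, then each of these edges receives at least $\lfloor r/d\rfloor$. The following argument is adapted from \cite[Lemma 3.5 and Proposition 3.10]{BDGGG19}.

\begin{claim}\label{cl.tokens}
After any sequence of even moves along a path $c_0\rel{a_1}\cdots\rel{a_n}c_n$, each vertex over $c_n$ holds at least $d$ tokens.
\end{claim}
We use induction on $n$. Given a vertex $(c_n,t)$, put $D_n=\{t\}$. Let $D_{i-1}$ consist of the types over $c_{i-1}$ that have an $a_i$-edge into $D_i$. These sets are non-empty by (D1), and $\mathit{closed}(D_{i-1},a_i,D_i)$ holds at $c_{i-1}$.

Call $i$ a leak if $\mathit{leak}(D_{i-1},a_i,D_i)$ holds there. If two leaks $i<j$ had $(c_{i-1},D_{i-1})=(c_{j-1},D_{j-1})$, then $\rho_{D_{i-1},a_i,D_i}$ would lead from $c_{i-1}$ to itself, contrary to (D4). So there are at most $L$ leaks. If $i$ is not a leak, all tokens on $D_{i-1}$ move into $D_i$. If it is, at least a fraction $1/(2d)$ of them do, because $\lfloor r/d\rfloor\geq r/(2d)$ for $r\geq d$. The claim follows.

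\medskip
In particular every $a$-edge carries a token in an even $a$-move, and we may prescribe the edge taken by any one token. We use this freedom to fulfil eventualities.

A \emph{task} is a token together with a formula $\eta=\lr{\pi_1}\cdots\lr{\pi_k}\psi$ in its current type, where $k\geq0$ and the decomposition is part of the data. Fulfilling $\eta$ means fulfilling $\lr{\pi_1;\dots;\pi_k}\psi$. By $k$ applications of (D3), $G$ has a fulfilling path from the token's vertex.

Suppose that such a path starts at type $t$ with an $a$-edge. Unfolding the programs up to this first action gives a \emph{residue} $\eta'=\lr{\pi'_1}\cdots\lr{\pi'_l}\psi$ with $\lr{a}\eta'\in\Cl$ and two properties. The rest of the path fulfils $\eta'$. Also, any $a$-step from $t$ followed by any path fulfilling $\eta'$ fulfils $\eta$. The first property gives $\lr{a}\eta'\in t$. By the definition of a step, $\eta'$ belongs to the token's next type \emph{whichever} $a$-edge it takes.

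A \emph{configuration} consists of a cell $c$, a placement of tokens over $c$, and a linear order of all their tasks. We start from the initial placement with any order. In each configuration, choose a shortest fulfilling path for each task. If its length is $0$, the task is \emph{done}. Otherwise the task is \emph{directed} to the first action of the path, and we choose a residue for it. Whenever $c\cdot a$ exists, define the $a$-successor of the configuration as follows.
\begin{itemize}
\item Make an even $a$-move in which the token of the first task directed to $a$, if there is one, takes the first edge of that task's path.
\item List the residues of the tasks directed to $a$ in their old order, keeping only first occurrences. Then list all the remaining tasks.
\end{itemize}

Follow a task through its residues, along the actions to which they are directed, and suppose that it is never done. Its position in the order never increases, so it is eventually constant. From then on, all earlier tasks are directed to the same action as it at every step. The first task is therefore served at every step, and its residue is again first. The length of its shortest fulfilling path decreases forever, which is impossible. So every task is fulfilled by a path that its own token takes.

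Let the states of $\M$ be the pairs of a reachable configuration and a token present in it, valued by the token's type. Action $a$ takes a state to the same token in the $a$-successor configuration, provided that this exists and the token is not removed. Let $\U$ consist of the states of the initial configuration. This map is finite and deterministic. Its reachable uncertainty sets are exactly the sets of states of single configurations.

By induction on $\chi\in\Cl$, a state satisfies $\chi$ in its uncertainty set iff $\chi$ belongs to its type. The Boolean cases are clear. If $\lr\pi\psi$ is true, a path of steps fulfils it, so it is in the type. If it is in the type, the corresponding task is fulfilled, so it is true.

By Claim~\ref{cl.tokens}, the types present in a configuration over $c$ are exactly those with $\ell_t$ true at $c$. Hence $K\psi$ is true there iff $\kappa_\psi$ holds at $c$. Moreover, by (D1), the uncertainty set has a non-empty $a$-update iff $c\cdot a$ exists. Hence $\STR(\psi)$ is true there iff $\STR(\psi)^c$ holds at $c$. Both cases now follow from (D2).

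Some token of the initial configuration has a type containing $\phi$, so $\M$ satisfies $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.fd}]
By soundness and Lemmas \ref{lem.derivefd}, \ref{lem.lift}(iii) and \ref{lem.modelfd}, three conditions are equivalent: $\phi$ has a finite deterministic model, $\phi$ is \SFD-consistent, and $\Psi$ is satisfiable in a cell structure. The formula $\Psi$ is computable from $\phi$. The rewriting in Lemma~\ref{lem.lift}(iii) reduces the last condition to satisfiability in the ordinary $\mu$-calculus, which is decidable \cite{SE89}.
\end{proof}

\section{Satisfiability of tame formulas: complexity}\label{sec.cx}

\begin{theorem}\label{thm.cx}
Satisfiability of tame sentences over uncertainty maps is \TEXP-complete. It is \TEXP-hard already for \EPDL\ with two actions.
\end{theorem}

\subsection{Lower bound}

The reduction follows the familiar pattern for logics of knowledge and branching time (cf.\ \cite{HV89}). Recall that \TEXP\ equals alternating exponential space \cite{CKS81}. Take an alternating machine that uses $2^n$ tape cells. We may assume that its initial state is existential, that every configuration has two moves, and that every computation ends by repeating an accepting or a rejecting configuration.

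We label the tree $\{a,b\}^*$ so that, along each branch, successive blocks of $2^n$ nodes spell successive configurations. A label records an $n$-bit position $\vec p$, the tape symbol at that position and its two neighbours, the control state, the move to be made, and a flag for the first block. The symbol under the head includes the control state. The following \emph{local} conditions concern only the root, or a node and its children, and have descriptions of polynomial size.
\begin{itemize}
\item Positions start at $0$ and increase modulo $2^n$, and the first block is the initial configuration.
\item Within a block, neighbouring labels fit together, and the state and the move are constant. The state agrees with the symbol under the head, and is not rejecting.
\item If the children of a node start a block with a universal state, they carry different moves.
\end{itemize}
Let $\lambda$ range over the combinations of three symbols and a move, and let $f(\lambda)$ be the resulting middle symbol. The machine accepts iff there is a locally correct labelling in which all nodes $2^n$ levels below a node with $\lambda$ carry the symbol $f(\lambda)$.

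Put $\pi=a+b$ and take $n$ further letters $\vec r$. Our formula states the conditions on the root and, under $K[\pi^*]$, the following. The agent knows the label, the local conditions hold, $\lr{a}\top\wedge\lr{b}\top$ holds, $\pi$ preserves $\vec r$, and for each $\lambda$,
\[
\lambda\to\Kd\big(\vec p=\vec r\ \wedge\ [\pi;({?(\vec p\neq\vec r)};\pi)^*;{?(\vec p=\vec r)}]f(\lambda)\big).
\]
Given a model, label each action sequence by the label known after it. The witness for $\Kd$ can execute every action sequence, and next satisfies $\vec p=\vec r$ after exactly $2^n$ steps. So the labelling is correct. Conversely, a correct labelling gives a model whose states are the pairs of a tree node and a value of $\vec r$, with $\U$ consisting of the pairs at the root.

\subsection{Upper bound}

Let $\phi$ be tame and of size $n$, and ignore the actions that do not occur in it. By soundness and Section~\ref{sec.comp}, $\phi$ is satisfiable iff $\Phi$ is satisfiable in a cell structure. We represent $\Phi$ by an automaton.

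There are at most $2^n$ types, and they can be listed by ordinary $\mu$-calculus satisfiability tests. Each $\alpha_t$ is given by an alternating parity automaton with $O(n)$ states: the nodes of $\phi$, an initial state, and a state for $\Box^*$. Only its set of letters and its transition conditions are exponentially large.

In the construction of the disjunctive automaton (\cite{JW95}; see \cite{KMV21} for unguarded input), the states are those of a deterministic parity word automaton that checks all traces through these $O(n)$ states. There are $2^{n^{O(1)}}$ of them, whatever the number of letters. The transitions can be listed in doubly exponential time by enumerating valuations and local strategies. The automaton for $\alpha_t^\exists$ has the same states.

On cell structures, $\Phi$ is therefore equivalent to an alternating parity automaton with $2^{n^{O(1)}}$ states and a transition table of doubly exponential size. In it, $K$ and $\Kd$ become moves that stay at the current node. Emptiness of such an automaton over $\tA$-branching trees is decidable in time exponential in a polynomial of the number of states and directions, and polynomial in the alphabet and the table \cite{Var98}. A non-empty automaton accepts the unfolding of a finite structure. Thus the whole procedure takes doubly exponential time. This completes the proof of Theorem~\ref{thm.cx}.

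\section{Conclusions and future work}\label{sec.conc}

For a single agent, perfect recall and no miracles are the only interaction laws needed to refute unsatisfiable tame formulas. This gives one complete and decidable logic for conformant, strong and strong cyclic planning. It is strictly more expressive than \EPDL\ and has the same complexity of satisfiability. For \EPDL\ with strong plans, finite deterministic domains add determinism and one counting principle.

Tameness is used at a single point, to handle plays that pass through $K$ infinitely often. We claim nothing about formulas outside that fragment. Within it, the logic of finite maps remains to be axiomatized beyond the finitary formulas, where Example~\ref{ex.inf} shows that new laws appear. Over finite deterministic maps we have not treated $\CYC$, and we have not determined the exact complexity. It would also be useful to know whether \ax{FIN} can be replaced by schemes within \EPDL\ itself.

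\end{document}
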